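# The Kanzow–Nagel Smoothing Method for Semidefinite Programs: Sharp Global Complexity and Quadratic Convergence under Strict Robinson Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the predictor-corrector smoothing method of Kanzow and Nagel for semidefinite programs with linearly independent constraints. The method is left unchanged, and both of its smoothing functions are covered. If a primal-dual solution exists, the smoothing parameter falls below $\varepsilon$ within $O(1/\varepsilon)$ iterations from every admissible starting point. This order is attained on a family of $2\times2$ problems. If the primal and dual strict Robinson constraint qualifications hold and the neighbourhood width exceeds an explicit threshold, the method converges globally and Q-quadratically. Strict complementarity, primal nondegeneracy and dual nondegeneracy may all fail. For the widths used in the local analysis of Kanzow and Nagel, the two qualifications are also necessary for their bound on the predictor step to hold uniformly near a solution.

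**Key Words.** Semidefinite programs, smoothing methods, iteration complexity, quadratic convergence, strict Robinson constraint qualification.

## 1 Introduction

This paper concerns the semidefinite program
$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0 \tag{1}$$
and its dual
$$\max\ b^T\lambda\quad\text{s.t.}\quad \sum_{i=1}^m\lambda_iA_i+S=C,\quad S\succeq0. \tag{2}$$
The matrices are symmetric of order $n$, and $A_1,\dots,A_m$ are assumed linearly independent throughout. By a *solution* we mean a triple $W=(X,\lambda,S)$ with
$$\sum_{i=1}^m\lambda_iA_i+S=C,\qquad A_i\bullet X=b_i\ \ \forall i,\qquad X\succeq0,\ S\succeq0,\ XS=0. \tag{3}$$

Kanzow and Nagel [14] replace the complementarity conditions by an equation $\phi(X,S,\tau)=0$ with a smoothing parameter $\tau$. They then take Newton steps inside a neighbourhood $\|\phi\|_F\le\beta\tau$, building on Burke and Xu [3] and Chen and Tseng [6]. They prove that accumulation points of the iterates, if there are any, solve (3).

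Their main local result [14, Theorem 6.6] is that $\tau_{k+1}=o(\tau_k)$. It requires that $\tau_k\to0$, that the predictor direction is $O(\tau_k)$, and that $\beta>\kappa\sqrt n$, where $\kappa\in\{\sqrt2,2\}$ depends on $\phi$. The first two hypotheses are verified when the iterates converge to a strictly complementary, nondegenerate solution. Kanzow and Nagel suggest that weaker conditions might suffice.

We prove the following for the same algorithm.

1. *Global convergence.* If (1) and (2) are feasible, then $\tau_k=O(k^{-1/2})$. If (3) is solvable, then $\tau_k=O(k^{-1})$. Neither statement needs strict feasibility or bounded iterates (Theorem 4.3). The second bound is sharp in the worst case over problems and starting points (Theorem 6.3).
2. *Quadratic convergence.* Let a solution $W^*$ satisfy the primal and dual strict Robinson constraint qualifications, and let $n_0=n-\operatorname{rank}(X^*+S^*)$. Then the iterates converge to $W^*$ from every admissible starting point. The rate is Q-quadratic if $\beta>\kappa\sqrt{n_0}$, whereas $\tau_k$ decreases at best linearly if $\beta<\kappa\sqrt{n_0}$ (Theorem 5.7).
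3. *Necessity.* For $\beta>\kappa\sqrt n$, these qualifications hold if and only if the predictor direction is $O(\tau)$ throughout the neighbourhood near $(W^*,0)$ (Theorem 5.8).
4. *Nonunique solutions.* If the iterates are bounded and all accumulation points are strictly complementary, then $\tau_k$ converges Q-linearly (Theorem 5.2). It need not converge faster (Example 6.2).

Quadratic convergence of other smoothing Newton methods is known under strict complementarity and nondegeneracy [21], and under primal and dual nondegeneracy alone [5, 17]; see also [16]. Chan and Sun [5] showed that the latter condition is equivalent to nonsingularity of all generalized Jacobians at the solution. Our assumption allows singular ones. The reason is that the neighbourhood keeps the iterates away from them.

Degenerate problems have also been treated by specially designed methods. Feng, Ding and Li [9] add a spectral correction to a semismooth Newton method. The closest local result is due to Bao, Ding, Feng and Li [2], who use the same regularity condition as we do, for nonlinear problems. Their stratified Gauss–Newton method requires a correction threshold that is small relative to the limit point, and the condition is imposed at an accumulation point. Our result needs no correction step and no hypothesis on the iterates. The higher-order interior-point method of [18] converges superlinearly without strict complementarity, given an admissible reparametrization exponent and a uniform predictor regularity condition.

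Concerning complexity, Hotta, Inaba and Yoshise [11] obtained a bound of order $\varepsilon^{-6}\log(1/\varepsilon)$ for a smoothing method for monotone linear complementarity problems; see [12] for a refinement under strict feasibility. Burke and Xu [4] gave condition-dependent bounds for $P$-matrices. Dai, Diao, Liu and Zhang [7] recently obtained $O(\sqrt n\log(1/\varepsilon))$ iterations under strict feasibility, for a different smoothing method with a different neighbourhood. Theorem 6.3 shows that no such bound holds for the method of [14] over all its admissible starting points.

Section 2 derives the required properties of $\phi$, and Section 3 recalls the algorithm. Sections 4 and 5 contain the global and local analysis. Section 6 gives examples and the lower bound, and Section 7 concludes.

We write $A\bullet B=\operatorname{tr}(AB^T)$ and $L_A[B]=AB+BA$. The norm $\|\cdot\|$ is the Frobenius norm for matrices and the Euclidean norm for vectors and tuples, $\|\cdot\|_2$ is the spectral norm, and $A^\dagger$ is the pseudoinverse. For $A\succ0$, the inverse $L_A^{-1}[B]=\int_0^\infty e^{-tA}Be^{-tA}\,dt$ preserves the order $\succeq$.

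Let $\mathcal U$ be the space of symmetric $U$ with $A_i\bullet U=0$ for all $i$, so that $\mathcal U^\perp=\operatorname{span}\{A_i\}$. A triple is *affine feasible* if it satisfies the linear equations in (3). On such triples, $\lambda$ is an affine function of $S$, and the gap $X\bullet S=C\bullet X-b^T\lambda$ is an affine function of $W$. Any two of them satisfy
$$(X-X')\bullet(S-S')=0. \tag{4}$$

## 2 Properties of the Smoothing Functions

This section puts the two functions of [14] into a common form. Write $w=(X,S,\tau)$ and
$$\phi(w)=X+S-E,\qquad E=(MM^T)^{1/2},$$
where the block matrix $M$ and the constants $\kappa,\omega$ are as follows.

| Function | $M$ | $\kappa$ | $\omega$ |
|---|---|---|---|
| smoothed minimum | $[\,X-S,\ 2\tau I\,]$ | $2$ | $2$ |
| smoothed Fischer–Burmeister | $[\,X,\ S,\ \sqrt2\,\tau I\,]$ | $\sqrt2$ | $1$ |

We use three facts from [14, Sections 2 and 3]. First, $\phi(X,S,0)=0$ if and only if $X,S\succeq0$ and $XS=0$. Second,
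$$\|\phi(X,S,\tau)-\phi(X,S,0)\|\le\kappa\sqrt n\,\tau. \tag{5}$$
Third, $\phi$ is smooth for $\tau>0$, with
$$\nabla\phi(w)w'=X'+S'-L_E^{-1}[MM'^T+M'M^T]. \tag{6}$$
In particular, $\nabla\phi(w)w=\phi(w)$.

The function $\phi$ is globally Lipschitz continuous, by the Araki–Yamagami inequality $\|E-E'\|\le\sqrt2\|M-M'\|$ [1]. If $X,S\succeq0$ and $XS=0$, then $\phi(X,S,\tau)$ is diagonal in a common eigenbasis of $X$ and $S$, with entries
$$z_i-\sqrt{z_i^2+\kappa^2\tau^2}, \tag{7}$$
where the $z_i$ are the eigenvalues of $X+S$.

Our analysis uses the shifted matrices
$$H=\phi(w)/\omega,\qquad P=X-H,\qquad Q=S-H.$$
This shift is a familiar device for the minimum function; see, e.g., [7, 11]. For the Fischer–Burmeister function, compare [6, 15].

**Lemma 2.1** *Let $\tau>0$.*

*(a) For any symmetric $\tilde H$, the matrices $\tilde P=X-\tilde H$, $\tilde Q=S-\tilde H$ and $\tilde E=X+S-\omega\tilde H$ satisfy*
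$$\tilde E^2-E^2=\omega\big(L_{\tilde P}[\tilde Q]-(2-\omega)\tilde H^2-2\tau^2I\big),\qquad \tilde E+E\succeq\omega\tilde P,\qquad \tilde E+E\succeq\omega\tilde Q.$$

*(b) $P\succ0$, $Q\succ0$ and $PQ+QP=2\tau^2I+(2-\omega)H^2$.*

*(c) $L_E[\nabla\phi(w)(U,V,\mu)]=\omega\big(L_Q[U]+L_P[V]-4\tau\mu I\big)$.*

*(d) If $\|\phi(w)\|\le\beta\tau$ and $\rho:=(1+(2-\omega)\beta^2/2)^{1/2}$, then $\tau^2P^{-1}\preceq Q\preceq\rho^2\tau^2P^{-1}$. The same holds with $P$ and $Q$ interchanged.*

**Proof.** For the minimum function, $\tilde E=\tilde P+\tilde Q$ and $E^2=(\tilde P-\tilde Q)^2+4\tau^2I$. For the Fischer–Burmeister function, $\tilde E=\tilde P+\tilde Q+\tilde H$ and $E^2=(\tilde P+\tilde H)^2+(\tilde Q+\tilde H)^2+2\tau^2I$. Expanding gives the identity in (a), and $\tilde H=H$ gives the identity in (b).

Monotonicity of the matrix square root yields $E\succ\pm(X-S)$ in the first case, and $E\succ\pm X$, $E\succ\pm S$ in the second. This proves the inequalities in (a). Moreover,
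$$2P=E+(X-S),\quad 2Q=E-(X-S),\qquad\text{respectively}\qquad P=E-S,\quad Q=E-X.$$
Hence $P,Q\succ0$, and (c) follows from (6). For (d), apply $L_P^{-1}$ or $L_Q^{-1}$ to $2\tau^2I\preceq PQ+QP\preceq2\rho^2\tau^2I$. □

The next inequality drives both the global and the local analysis. It is a quantitative form of the monotonicity argument used in [15, 19] to show that Newton directions exist.

**Lemma 2.2** *Let $P,Q\succ0$ and $\tau>0$ satisfy $PQ+QP\succeq2\tau^2I$. If $U,V$ are symmetric and $L_Q[U]+L_P[V]=4\tau\mu I$, then*
$$U\bullet V\le n\mu^2-\|\tau P^{-1/2}UP^{-1/2}-\mu I\|^2.$$
*The same bound holds with $(Q,V)$ in place of $(P,U)$ on the right.*

**Proof.** Put $Y=L_P^{-1}[U]$ and $\bar U=P^{-1/2}UP^{-1/2}=P^{1/2}YP^{-1/2}+P^{-1/2}YP^{1/2}$. Then
$$\operatorname{tr}\bar U=2\operatorname{tr}Y,\qquad \|\bar U\|^2=2\operatorname{tr}(P^{-1}YPY)+2\operatorname{tr}Y^2.$$
Applying $L_P^{-1}$ to the hypothesis gives $Q\succeq\tau^2P^{-1}$. Therefore
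$$L_Q[Y]\bullet L_P[Y]=2\operatorname{tr}(QYPY)+\operatorname{tr}\big(Y^2(PQ+QP)\big)\ge\tau^2\|\bar U\|^2.$$
Since $L_P$ and $L_Q$ are self-adjoint,
$$U\bullet V=Y\bullet L_P[V]=4\tau\mu\operatorname{tr}Y-L_Q[Y]\bullet L_P[Y]\le2\tau\mu\operatorname{tr}\bar U-\tau^2\|\bar U\|^2.$$
Completing the square gives the first bound. The second follows by symmetry. □

## 3 Description of the Algorithm

We now recall Algorithm 4.1 of [14]. Let
$$\Theta(W,\tau)=\Big(\sum_i\lambda_iA_i+S-C,\ \ (A_i\bullet X-b_i)_{i=1}^m,\ \ \phi(X,S,\tau),\ \ \tau\Big),$$
$$\mathcal N(\beta)=\{(W,\tau):\ W\text{ affine feasible},\ \tau>0,\ \|\phi(X,S,\tau)\|\le\beta\tau\}.$$

**Algorithm 3.1 (Kanzow and Nagel)**

**(S.0)** Fix $\beta>0$, $\sigma,\alpha_1,\alpha_2\in(0,1)$ and $(W^0,\tau_0)\in\mathcal N(\beta)$. Put $k=0$.

**(S.1) Predictor.** Solve $\nabla\Theta(W^k,\tau_k)(\Delta W,\Delta\tau)=-\Theta(W^k,\tau_k)$, and let
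$$\psi_k(t)=\|\phi(X^k+\Delta X,S^k+\Delta S,t)\|.$$
If $\psi_k(0)=0$, stop with the solution $W^k+\Delta W$. Otherwise let $j\ge0$ be the smallest integer with $\psi_k(\alpha_1^j\tau_k)>\beta\alpha_1^j\tau_k$.

- If $j\le1$, *reject* the step: $(\hat W^k,\hat\tau_k)=(W^k,\tau_k)$.
- If $j\ge2$, *accept* it: $(\hat W^k,\hat\tau_k)=(W^k+\Delta W,\alpha_1^{j-1}\tau_k)$.

**(S.2) Corrector.** Solve
$$\nabla\Theta(\hat W^k,\hat\tau_k)(\Delta\hat W,\Delta\hat\tau)=-\Theta(\hat W^k,\hat\tau_k)+(0,0,0,(1-\sigma)\hat\tau_k).$$
Let $\eta_k$ be the largest $\eta\in\{1,\alpha_2,\alpha_2^2,\dots\}$ for which $(\hat W^k+\eta\Delta\hat W,(1-\sigma\eta)\hat\tau_k)\in\mathcal N(\beta)$. Call this point $(W^{k+1},\tau_{k+1})$, increase $k$ and return to (S.1).

The operator $\nabla\Theta$ is invertible for $\tau>0$. Indeed, a kernel element has $\Delta\tau=0$ and $\Delta X\bullet\Delta S=0$, so it vanishes by Lemmas 2.1 and 2.2 and the independence of the $A_i$. The index $j$ exists by continuity, and Lemma 4.2 below shows that $\eta_k$ exists. In asymptotic statements we assume that the algorithm does not stop.

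Consider either Newton system at a point $(W,\tau)\in\mathcal N(\beta)$, and let $(W^+,\tau^+)$ be the result of the full step. Thus $\tau^+=0$ for the predictor and $\tau^+=(1-\sigma)\tau$ for the corrector. The triple $W^+$ is affine feasible. Since $\nabla\phi(w)w=\phi(w)$, we have $\nabla\phi(w)w^+=0$, which by Lemma 2.1(c) means
$$L_Q[X^+]+L_P[S^+]=4\tau\tau^+I. \tag{8}$$

## 4 Global Convergence and Complexity

The idea of this section is that a short corrector step forces a definite decrease in the duality gap. Write
$$g_k=X^k\bullet S^k,\qquad \hat g_k=\hat X^k\bullet\hat S^k,\qquad \Gamma=\max\{n\tau_0,\ g_0/\tau_0\}.$$

**Lemma 4.1** *For all $k$, $g_k\le\Gamma\tau_k$ and $\hat g_k\le\Gamma\hat\tau_k$.*

**Proof.** By (8) and Lemma 2.2, every full step satisfies $X^+\bullet S^+\le n(\tau^+)^2$. Suppose $g_k\le\Gamma\tau_k$, as is true for $k=0$. An accepted predictor gives $\hat g_k\le0$, and a rejected one changes nothing. Since the gap is affine,
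$$g_{k+1}\le(1-\eta_k)\Gamma\hat\tau_k+\eta_kn(1-\sigma)^2\hat\tau_k^2\le(1-\sigma\eta_k)\Gamma\hat\tau_k=\Gamma\tau_{k+1}.\qquad\square$$

For the full corrector step of iteration $k$, define $\delta_k\ge0$ by
$$X^+\bullet S^+=\hat\tau_k^2\big(n(1-\sigma)^2-\delta_k^2\big).$$
With $P,Q$ evaluated at $(\hat W^k,\hat\tau_k)$, Lemma 2.2 gives
$$\|P^{-1/2}X^+P^{-1/2}-(1-\sigma)I\|\le\delta_k,\qquad \|Q^{-1/2}S^+Q^{-1/2}-(1-\sigma)I\|\le\delta_k. \tag{9}$$

**Lemma 4.2** *Let $\gamma=\alpha_2\min\{1/3,\ (1-\sigma)\beta/(12\rho^2)\}$. Then $\eta_k\ge\gamma/(\delta_k^2+n)$, and*
$$g_{k+1}\le(1-\eta_k)\hat g_k+2n\eta_k\hat\tau_k^2-\gamma\hat\tau_k^2. \tag{10}$$

**Proof.** We drop hats and indices. Put $\nu=\delta^2+n$ and
$$\Delta P=X^+-P=P^{1/2}\bar PP^{1/2},\qquad \Delta Q=S^+-Q=Q^{1/2}\bar QQ^{1/2}.$$
By (9), $\|\bar P\|^2\le(\delta+\sqrt n)^2\le2\nu$ and $\|\bar P\|_2\le\delta+1\le3\nu/2$. The same bounds hold for $\bar Q$.

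Let $0<\eta\le1/(3\nu)$ and $w_\eta=(1-\eta)w+\eta w^+$, with smoothing parameter $\tau_\eta$ and square root $E_\eta$. Apply Lemma 2.1(a) at $w_\eta$ with $\tilde H=(1-\eta)H$. Then
$$\tilde P=P+\eta\Delta P\succeq P/2,\qquad \tilde Q=Q+\eta\Delta Q\succeq Q/2.$$
The expression $L_{\tilde P}[\tilde Q]-(2-\omega)\tilde H^2-2\tau_\eta^2I$ is quadratic in $\eta$. Its constant and linear terms vanish by Lemma 2.1(b) and (8). It therefore equals $\eta^2K$, where
$$K=\Delta P\Delta Q+\Delta Q\Delta P-(2-\omega)H^2-2\sigma^2\tau^2I.$$

Put $R=\phi(w_\eta)-(1-\eta)\phi(w)=\tilde E-E_\eta$ and $G=(\tilde E+E_\eta)/\omega$. Lemma 2.1(a) gives
$$L_G[R]=2\eta^2K,\qquad G\succeq P/2,\qquad G\succeq Q/2.$$
In particular, $G\succeq(P+\tau^2P^{-1})/4\succeq(\tau/2)I$. The arithmetic-geometric mean inequality, applied entrywise in an eigenbasis of $G$, yields
$$\|R\|\le\eta^2\|G^{-1/2}KG^{-1/2}\|.$$
Lemma 2.1(d) gives $\|P^{1/2}Q^{1/2}\|_2\le\rho\tau$, and so
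$$\|G^{-1/2}\Delta P\Delta QG^{-1/2}\|=\big\|(G^{-1/2}P^{1/2})\,\bar P\,(P^{1/2}Q^{1/2})\,\bar Q\,(Q^{1/2}G^{-1/2})\big\|\le4\rho\nu\tau.$$
The last two terms of $K$ contribute at most
$$\frac2\tau\big(2(\rho^2-1)\tau^2+2\sqrt n\,\tau^2\big)\le4\rho^2\nu\tau.$$
Hence $\|R\|\le12\rho^2\nu\eta^2\tau$.

The line search test holds as soon as $\|R\|\le(1-\sigma)\beta\eta\tau$. It therefore holds for every $\eta\le\gamma/(\alpha_2\nu)$, which proves $\eta_k\nu\ge\gamma$. Inserting this into
$$g_{k+1}=(1-\eta_k)\hat g_k+\eta_k\hat\tau_k^2\big(n(1-\sigma)^2-\delta_k^2\big)$$
gives (10). □

Note that $\gamma$ depends only on the parameters of the algorithm. We can now bound the number of iterations.

**Theorem 4.3** *Let $W^\circ$ be affine feasible with $X^\circ,S^\circ\succeq0$. Put $D=\|X^\circ+S^\circ\|$, $g^\circ=X^\circ\bullet S^\circ$ and $\alpha=\max\{\alpha_1,1/2\}$. For every $\varepsilon>0$, the number of indices $k$ with $\hat\tau_k>\varepsilon$ is at most*
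$$\frac{13}{\gamma\sigma(1-\alpha)}\left(\frac{\Gamma+\beta D}{\varepsilon}+\frac{g^\circ}{\varepsilon^2}\right).$$
*Thus $\tau_k=O(k^{-1/2})$ if (1) and (2) are feasible, and $\tau_k=O(k^{-1})$ if (3) has a solution.*

**Proof.** On $\mathcal N(\beta)$ we have $X\succeq H$ and $S\succeq H$. By (4),
$$X\bullet S=X\bullet S^\circ+X^\circ\bullet S-g^\circ\ge-\beta D\tau-g^\circ. \tag{11}$$

Fix $t=\alpha^l\tau_0$ with an integer $l\ge0$, and let $k_1,\dots,k_2$ be the indices, if any, with $\alpha t<\hat\tau_k\le t$. The predictor is rejected in iterations $k_1+1,\dots,k_2$, since acceptance would give $\hat\tau_k\le\alpha t$. Hence $\hat g_{k+1}=g_{k+1}$ and $\hat\tau_{k+1}=(1-\sigma\eta_k)\hat\tau_k$ for $k_1\le k<k_2$. It follows that
$$\sigma\sum_{k=k_1}^{k_2-1}\eta_k\le\ln(1/\alpha)<1.$$
Sum (10) over these $k$, and use Lemma 4.1, (11) and $nt\le\Gamma$:
$$\frac{\gamma t^2}{4}(k_2-k_1)\le\Gamma t+\beta Dt+g^\circ+\frac{\beta Dt+g^\circ+2\Gamma t}{\sigma}\le\frac3\sigma\big((\Gamma+\beta D)t+g^\circ\big).$$
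As $\Gamma/t\ge1$ and $\gamma\sigma\le1$, we obtain
$$k_2-k_1+1\le\frac{13}{\gamma\sigma}\left(\frac{\Gamma+\beta D}{t}+\frac{g^\circ}{t^2}\right).$$
Summing over all $t=\alpha^l\tau_0>\varepsilon$ proves the bound. The rates follow from $\tau_{k+1}\le\hat\tau_k$, taking $W^\circ$ to be a solution in the second case. □

The parameter $\tau_k$ controls the usual error measures. We have $X^k,S^k\succeq-\beta\tau_kI$. If $W^\circ$ is a solution, the primal and dual objective errors are $X^k\bullet S^\circ$ and $X^\circ\bullet S^k$. Each is at least $-\beta D\tau_k$, and their sum is $g_k\le\Gamma\tau_k$. Both are therefore $O(1/k)$.

**Corollary 4.4**

*(a) If the solution set is nonempty and bounded, then $\{W^k\}$ is bounded and its distance to the solution set tends to zero. This applies in particular when (1) and (2) are strictly feasible.*

*(b) For arbitrary data, either $\tau_k\to0$, or there is $c>0$ with $g_k\le-ck$ for all large $k$.*

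**Proof.** (a) Let $W^*$ be a solution. By (4), $X^k\bullet S^*+X^*\bullet S^k=g_k\le\Gamma\tau_0$. Suppose the iterates are unbounded. Then a subsequence of $(X^k,S^k)/\|(X^k,S^k)\|$ tends to a nonzero $(U,V)\in\mathcal U\times\mathcal U^\perp$ with $U,V\succeq0$ and $U\bullet S^*+X^*\bullet V\le0$. The pair $(X^*+tU,S^*+tV)$ then defines a solution for every $t\ge0$, a contradiction. Since $\tau_k\to0$, every accumulation point is a solution.

(b) Suppose $\tau_k\to\tau_*>0$. Then only finitely many predictors are accepted, and $\sum\eta_k<\infty$. Choose $k_0$ so large that $\pi_k=\prod_{j=k_0}^{k-1}(1-\eta_j)\ge1/2$ for all $k\ge k_0$. For large $k$, (10) gives $g_{k+1}/\pi_{k+1}\le g_k/\pi_k-\gamma\tau_*^2/2$, and the claim follows. □

## 5 Local Linear and Quadratic Convergence

We turn to faster rates. For a solution $W^*$, let $d=\|(X-X^*,S-S^*)\|$. On affine feasible triples, $d$ is equivalent to $\|W-W^*\|$.

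**Lemma 5.1** *If $(W,\tau)\in\mathcal N(\beta)$ and $W^*$ is a solution, then $P\bullet S^*+X^*\bullet Q\le n\tau^2+\beta\tau d$.*

**Proof.** By (4), $\|X-X^*+S-S^*\|=d$ and
$$(P-X^*)\bullet(Q-S^*)=\|H\|^2-H\bullet(X-X^*+S-S^*)\ge\|H\|^2-\beta\tau d.$$
The left side equals $P\bullet Q-P\bullet S^*-X^*\bullet Q$. Finally, $P\bullet Q\le n\tau^2+\|H\|^2$ by Lemma 2.1(b). □

We first treat strictly complementary limits. The error bound in the following proof is of a known type (cf. [13]); we derive it directly.

**Theorem 5.2** *Suppose that $\{W^k\}$ is bounded and that every accumulation point satisfies $X+S\succ0$. Then the distance from $W^k$ to the solution set is $O(\tau_k)$, and $\tau_k\to0$ Q-linearly.*

**Proof.** By Corollary 4.4(b), $\tau_k\to0$, so all accumulation points are solutions. Let $W^{*k}$ be a solution that minimizes $d$ for $W=W^k$, and let $d_k$ be the minimum.

Suppose that $\tau_k/d_k\to0$ and $W^k\to\bar W$ along a subsequence. Let $\Pi$ be the orthogonal projector onto the range of $\bar S$, so that $I-\Pi$ projects onto the range of $\bar X$. By (4), every solution lies in the affine set
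$$\mathcal F=\{W\text{ affine feasible}:\ X\Pi=0,\ S(I-\Pi)=0\}.$$
Conversely, all points of $\mathcal F$ near $\bar W$ are solutions.

Since $W^{*k}\to\bar W$, we eventually have $S^{*k}\succeq c\Pi$ and $X^{*k}\succeq c(I-\Pi)$ for some $c>0$. Lemma 5.1 gives $\|P\Pi\|^2\le\|P\|_2\,(P\bullet\Pi)=o(d_k^2)$. Hence $X^k\Pi=o(d_k)$, and likewise $S^k(I-\Pi)=o(d_k)$. So $W^k$ is within $o(d_k)$ of $\mathcal F$, which contradicts the definition of $d_k$. Thus $d_k=O(\tau_k)$.

If the predictor is accepted, then $\tau_{k+1}\le\alpha_1\tau_k$. Otherwise the corrector starts at $(W^k,\tau_k)$, and (9) gives $X^+\succeq-\delta_kP$ and $S^+\succeq-\delta_kQ$. By (4) and Lemma 5.1,
$$X^+\bullet S^+=X^+\bullet S^{*k}+X^{*k}\bullet S^+\ge-\delta_k(n\tau_k^2+\beta\tau_kd_k).$$
Hence $\delta_k^2\le n+\delta_k(n+\beta d_k/\tau_k)$, so $\delta_k$ is bounded over these iterations. Lemma 4.2 then bounds their stepsizes away from zero. □

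For quadratic convergence we use the following condition at a solution $W^*$. Let $\mathcal K=\ker(X^*+S^*)$ and $n_0=\dim\mathcal K$.

**Assumption 5.3**

*(a) If $U\in\mathcal U$, $US^*=0$ and $v^TUv\ge0$ for all $v\in\mathcal K$, then $U=0$.*

*(b) If $V\in\mathcal U^\perp$, $VX^*=0$ and $v^TVv\ge0$ for all $v\in\mathcal K$, then $V=0$.*

These are the strict Robinson constraint qualifications for (2) and (1), written in polar form. Together they characterize isolated calmness of the solution map [8, 10], although we do not use this fact. Deleting the sign conditions on $\mathcal K$ gives the stronger conditions of dual and primal nondegeneracy. Assumption 6.2 of [14] implies Assumption 5.3 with $n_0=0$.

In the next three results, $O(\cdot)$ is uniform over all $(W,\tau)\in\mathcal N(\beta)$ sufficiently close to $(W^*,0)$.

**Lemma 5.4** *Under Assumption 5.3, $W^*$ is the only solution, and $\|W-W^*\|=O(\tau)$.*

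**Proof.** If $W'$ is a solution, then (4) gives $X'S^*=0$ and $S'X^*=0$. Assumption 5.3 applies to $X'-X^*$ and $S'-S^*$, so $W'=W^*$.

Suppose that $d\to0$ and $\tau/d\to0$ along a sequence in $\mathcal N(\beta)$. We may assume that $(X-X^*,S-S^*)/d$ tends to a nonzero $(U,V)\in\mathcal U\times\mathcal U^\perp$. By Lemma 5.1,
$$\|PS^*\|^2\le\|P\|_2\|S^*\|_2\,(P\bullet S^*)=o(d^2).$$
Thus $(X-X^*)S^*=(P+H)S^*=o(d)$, and $US^*=0$. For a unit vector $v\in\mathcal K$ we have $v^T(X-X^*)v=v^TXv\ge-\beta\tau$, so $v^TUv\ge0$. Hence $U=0$. In the same way $V=0$, a contradiction. □

It follows that $P-X^*$, $Q-S^*$ and $E-(X^*+S^*)$ are all $O(\tau)$. Since $E\succeq\tau I$, the $n_0$ smallest eigenvalues of $E$ are of exact order $\tau$, and the others stay away from zero. Let the columns of $Z\in\mathbb R^{n\times n_0}$ be orthonormal eigenvectors for the small eigenvalues. Terms containing $Z$ are absent if $n_0=0$.

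**Lemma 5.5** *Let Assumption 5.3 hold.*

*(a) For symmetric $B$, the norm $\|L_E^{-1}[B]\|$ lies between two fixed positive multiples of $\|B\|+\|Z^TBZ\|/\tau$.*

*(b) $X^*Z$, $S^*Z$, $PZ$ and $QZ$ are $O(\tau)$, while $X^*QZ$ and $S^*PZ$ are $O(\tau^2)$.*

*(c) $\nabla\phi(w)(X^*,S^*,0)=O(\tau^2)$.*

**Proof.** (a) In an eigenbasis of $E$, the operator $L_E^{-1}$ divides each entry by a sum of two eigenvalues. This sum has order $\tau$ in the block belonging to $Z$, and order one elsewhere.

(b) From $EZ=O(\tau)$ we get $(X^*+S^*)Z=O(\tau)$. The ranges of $X^*$ and $S^*$ are orthogonal, so $X^*Z$ and $S^*Z$ are $O(\tau)$. Hence so are $PZ$ and $QZ$. Next,
$$X^*QZ+S^*PZ=(PQ+QP)Z-(P-X^*)QZ-(Q-S^*)PZ=O(\tau^2),$$
and orthogonality again separates the two terms.

(c) Let $B=L_Q[X^*]+L_P[S^*]$. Then $B=L_P[Q]-L_{P-X^*}[Q-S^*]=O(\tau^2)$. By (b),
$$Z^TX^*QZ=(X^*Z)^T(X^*)^\dagger(X^*QZ)=O(\tau^3),$$
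and similarly $Z^TS^*PZ=O(\tau^3)$. Thus $Z^TBZ=O(\tau^3)$. Now apply (a) and Lemma 2.1(c). □

Part (c) is an instance of strong semismoothness [20, 21]. The next result is the main step. Its final block argument resembles those of [5, 9]. The new point is that the neighbourhood forces the limits $P_2,Q_2$ below to be positive definite.

**Proposition 5.6** *Under Assumption 5.3, $\nabla\Theta(W,\tau)^{-1}=O(1)$.*

**Proof.** Otherwise there are points $(W,\tau)\to(W^*,0)$ in $\mathcal N(\beta)$ and unit directions $(\Delta X,\Delta\lambda,\Delta S,\Delta\tau)$ whose images under $\nabla\Theta(W,\tau)$ tend to zero. We pass to subsequences as needed. Then $\Delta\tau\to0$, and $(\Delta X,\Delta S)$ tends to some $(U,V)\in\mathcal U\times\mathcal U^\perp$. This limit is nonzero because the $A_i$ are independent.

Since $\phi$ is Lipschitz continuous, $\nabla\phi(w)(\Delta X,\Delta S,0)\to0$. Lemmas 2.1(c) and 5.5(a) give
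$$B:=L_Q[\Delta X]+L_P[\Delta S]\to0,\qquad Z^TBZ/\tau\to0. \tag{12}$$

The matrices $Z$ converge to an orthonormal basis of $\mathcal K$. Take it as the middle part of an orthonormal basis in which
$$X^*=\operatorname{diag}(\Lambda,0,0),\qquad S^*=\operatorname{diag}(0,0,\Sigma),\qquad \Lambda,\Sigma\succ0.$$
The first limit in (12) reads $L_{S^*}[U]+L_{X^*}[V]=0$. In blocks,
$$V_{11}=0,\quad V_{12}=0,\quad U_{23}=0,\quad U_{33}=0,\quad V_{13}=-\Lambda^{-1}U_{13}\Sigma. \tag{13}$$

By Lemma 5.5(b), we may assume
$$\frac{PZ}{\tau}\to\begin{pmatrix}P_1\\P_2\\0\end{pmatrix},\qquad \frac{QZ}{\tau}\to\begin{pmatrix}0\\Q_2\\Q_3\end{pmatrix}.$$
Here $P_2=\lim Z^TPZ/\tau$ and $Q_2=\lim Z^TQZ/\tau$ are positive semidefinite. From $Z^T(PQ+QP)Z\succeq2\tau^2I$ we obtain $P_2Q_2+Q_2P_2\succeq2I$. Hence $P_2,Q_2\succ0$.

Since $V_{12}=0$ and $U_{23}=0$, the second limit in (12) becomes
$$L_{Q_2}[U_{22}]+L_{P_2}[V_{22}]=0.$$
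Apply Lemma 2.2 to this equation with $\tau=1$ and $\mu=0$. Together with (13), it gives
$$0=U\bullet V=U_{22}\bullet V_{22}+2\,U_{13}\bullet V_{13}\le-\|P_2^{-1/2}U_{22}P_2^{-1/2}\|^2-2\|\Lambda^{-1/2}U_{13}\Sigma^{1/2}\|^2.$$
So $U_{22}$ and $U_{13}$ vanish, and then so do $V_{22}$ and $V_{13}$. In particular, $US^*=0$ and $VX^*=0$. Assumption 5.3 yields $U=V=0$, a contradiction. □

We can now state the main local theorem.

**Theorem 5.7** *Let a solution $W^*$ satisfy Assumption 5.3. For every starting point in $\mathcal N(\beta)$, the iterates converge to $W^*$, and $\|W^k-W^*\|=O(\tau_k)$. Moreover:*

*(a) If $\beta>\kappa\sqrt{n_0}$, then $\tau_{k+1}=O(\tau_k^2)$ and*
$$\|(W^{k+1}-W^*,\tau_{k+1})\|=O\big(\|(W^k-W^*,\tau_k)\|^2\big).$$

*(b) If $\beta<\kappa\sqrt{n_0}$, then $\tau_{k+1}\ge(1-\sigma)\tau_k$ for all large $k$.*

**Proof.** The first assertions follow from Theorem 4.3, Corollary 4.4(a) and Lemma 5.4. The full predictor step satisfies
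$$\nabla\Theta(W^k,\tau_k)(W^+-W^*,0)=\big(0,\,0,\,-\nabla\phi(X^k,S^k,\tau_k)(X^*,S^*,0),\,0\big).$$
Lemma 5.5(c) and Proposition 5.6 give $W^+-W^*=O(\tau_k^2)$. By Lipschitz continuity and (7),
$$\psi_k(t)=\kappa\sqrt{n_0}\,t+O(\tau_k^2)\qquad\text{uniformly for }0\le t\le\tau_k.$$

In case (a) there is therefore a constant $c$ with $\psi_k(t)\le\beta t$ whenever $c\tau_k^2\le t\le\tau_k$. The index $j$ in (S.1) satisfies $\alpha_1^j\tau_k<c\tau_k^2$. For large $k$ the predictor is accepted, and $\tau_{k+1}\le\hat\tau_k\le c\tau_k^2/\alpha_1$. Combining this with $\|W^{k+1}-W^*\|=O(\tau_{k+1})$ proves (a).

In case (b) we have $\psi_k(\tau_k)>\beta\tau_k$ for large $k$. The predictor is rejected, so $\tau_{k+1}=(1-\sigma\eta_k)\tau_k$. □

Every $\beta>\kappa\sqrt n$ falls under (a), so $n_0$ need not be known. Under the regularity assumptions of [14], every $\beta>0$ does.

Finally, we show that Assumption 5.3 is exactly what the predictor bound of [14] requires if it is to hold uniformly.

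**Theorem 5.8** *Let $\beta>\kappa\sqrt n$, and let $W^*$ be a solution. The following are equivalent.*

*(a) Assumption 5.3 holds at $W^*$.*

*(b) $\nabla\Theta(W,\tau)^{-1}$ is bounded on $\mathcal N(\beta)$ near $(W^*,0)$.*

*(c) There is $c>0$ with $\|\nabla\Theta(W,\tau)^{-1}\Theta(W,\tau)\|\le c\tau$ on $\mathcal N(\beta)$ near $(W^*,0)$.*

**Proof.** Proposition 5.6 shows that (a) implies (b). Since $\|\Theta\|\le(1+\beta)\tau$ on $\mathcal N(\beta)$, (b) implies (c). Now assume (c).

*Step 1: the solution is unique.* Suppose a solution $W'$ has $U=X'-X^*\ne0$; the case $S'\ne S^*$ is symmetric. For $0<t<1$, the matrices $X_t=X^*+tU$ have a common range $\mathcal R$, which contains the range of $U$. The triple $(X_t,\lambda^*,S^*)$ is a solution. By (5), it forms a point of $\mathcal N(\beta)$ with every $\tau>0$.

Fix a small $t$, take the predictor step from this point, and let $\tau\to0$. By (c), $X^+\to X_t$. In a common eigenbasis of $X_t$ and $S^*$, the matrices $P,Q$ are diagonal. For each eigenvalue $x_i>0$ of $X_t$, formula (7) and $\kappa^2=2\omega$ give $P_{ii}\to x_i$ and $Q_{ii}/\tau^2\to1/x_i$. By (8), the compression of $S^+/\tau^2$ to $\mathcal R$ tends to $-X_t^\dagger$.

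Since $U\bullet S^+=U\bullet S^*=0$, we obtain $U\bullet X_t^\dagger=0$ for all small $t>0$. This expression is the derivative of the strictly concave function $t\mapsto\log\det(X_t|_{\mathcal R})$, a contradiction.

*Step 2: $\|W-W^*\|\le c\tau$ on $\mathcal N(\beta)$ near $(W^*,0)$.* Consider the differential equation
$$\dot y=-\nabla\Theta(y)^{-1}\Theta(y),\qquad y(0)=(W,\tau).$$
Along its solution, $\Theta(y(s))=e^{-s}\Theta(y(0))$. So the trajectory stays in $\mathcal N(\beta)$, and its last component is $e^{-s}\tau$. As long as (c) applies, its speed is at most $ce^{-s}\tau$.

If $y(0)$ is close enough to $(W^*,0)$, the trajectory therefore never leaves the region where (c) holds. It exists for all $s\ge0$ and has length at most $c\tau$. Its limit is a zero of $\Theta$, which is $(W^*,0)$ by Step 1.

*Step 3: Assumption 5.3 holds.* Suppose $U\ne0$ violates part (a) of the assumption; part (b) is symmetric. Put $X_t=X^*+tU$ for small $t>0$. Then $X_tS^*=0$. In the block notation above, the third block row of $U$ vanishes and $U_{22}\succeq0$. Completing the square in the first block gives $X_t\succeq-c_1t^2I$ for some $c_1$. Hence
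$$\phi(X_t,S^*,0)=X_t-(X_t^2)^{1/2}=O(t^2).$$
By (5) and $\beta>\kappa\sqrt n$, the point $(X_t,\lambda^*,S^*,c_2t^2)$ lies in $\mathcal N(\beta)$ for a suitable constant $c_2$. Step 2 gives $t\|U\|\le cc_2t^2$, which is false for small $t$. □

## 6 Examples and a Lower Bound

This section examines how far the preceding results reach. The first example satisfies Assumption 5.3 but none of the classical regularity conditions. An example with a similar purpose appears in [13].

**Example 6.1** Minimize $X_{44}$ over the positive semidefinite matrices
$$X=\begin{pmatrix}1&0&0&x_1\\0&x_1+x_2&0&x_3\\0&0&x_1-x_2&x_4\\x_1&x_3&x_4&x_5\end{pmatrix}.$$
A solution is given by $X^*=e_1e_1^T$, $\lambda^*=0$ and $S^*=C=e_4e_4^T$. Here $\mathcal K=\operatorname{span}\{e_2,e_3\}$.

The matrices $U\in\mathcal U$ with $US^*=0$ are the multiples of $e_2e_2^T-e_3e_3^T$. The matrices $V\in\mathcal U^\perp$ with $VX^*=0$ are the multiples of $e_2e_3^T+e_3e_2^T$. Thus strict complementarity and both nondegeneracy conditions fail. Both generators are indefinite on $\mathcal K$, so Assumption 5.3 holds. Algorithm 3.1 converges quadratically for every $\beta>\kappa\sqrt2$.

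The second example shows that the rate in Theorem 5.2 cannot be improved in general.

**Example 6.2** Use the minimum function with $\sigma=1/2$ and any $\beta>0$. Let $C=0$, and let the primal affine space be $\{I+t\operatorname{diag}(u):t\in\mathbb R\}$ with $u=(6,3,-1)$. The matrices $X=I$ and $S=\operatorname{diag}(1,1,9)$ are strictly feasible. Start at $W^0=(I,0,0)$ with a small $\tau_0$.

By uniqueness of the Newton directions, all iterates are diagonal. We write their diagonals as vectors. Then $p_iq_i=\tau^2$, and (8) reads $q_ix_i^++p_is_i^+=2\tau\tau^+$. Suppose that $x$ is close to $(1,1,1)$ and $\|s\|\le\tau^2$. Then $q$, $h=s-q$ and $p-x$ are $O(\tau^2)$.

The predictor point $x_i^+=1+tu_i$ is determined by $u^Ts^+=0$, that is, by $\sum_iu_i(1+tu_i)/p_i^2=0$. For $p=(1,1,1)$ this gives $x_1^+=-1/23$. By continuity, $x_1^+\le-1/30$. Hence $\psi_k\ge1/15>\beta\tau$, and the predictor is rejected.

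The corrector satisfies
$$\frac{x_i^+-x_i}{p_i}+\frac{s_i^+}{q_i}=-\frac{h_i}{p_i}.$$
The two vectors on the left are orthogonal, so $x^+-x=O(\tau^2)$ and $s^+=O(\tau^4)$. The new value of $\phi$ is $O(\tau^2)$, and the full step is taken.

For small $\tau_0$ the changes in $x$ have a small sum, so our suppositions hold at every iteration by induction. The iterates converge to a strictly complementary solution, and $\tau_k=2^{-k}\tau_0$ for all $k$.

It remains to show that the order $1/\varepsilon$ in Theorem 4.3 is attained.

**Theorem 6.3** *Fix either function $\phi$ and any parameters $\beta,\sigma,\alpha_1,\alpha_2$. There are $c,\varepsilon_0,\bar\Gamma>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there exist*

- *a program with $n=2$ and $m=1$ whose solution is strictly complementary and nondegenerate, with $\|X^*+S^*\|\le\sqrt2$, and*
- *a starting point in $\mathcal N(\beta)$ with $\Gamma\le\bar\Gamma$,*

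*such that Algorithm 3.1 needs at least $c/\varepsilon$ iterations to stop or to reach $\tau_k\le\varepsilon$.*

**Proof.** Let $a\ge1$, $A_1=I$, $b=a$ and $C=e_2e_2^T$. The solution is $X^*=ae_1e_1^T$, $\lambda^*=0$, $S^*=C$. It is strictly complementary and nondegenerate. All constants below are independent of $a$. We rescale at the end.

*Step 1: the shape of the neighbourhood.* Let $(W,\tau)\in\mathcal N(\beta)$ with $\tau$ below a small constant. Since $\operatorname{tr}P=a+O(\tau)$, the largest eigenvalue of $P$ is at least $1/4$. Let $u$ be a corresponding unit eigenvector, and let $v\perp u$ be a unit vector.

Lemma 2.1(d) gives $u^TQu=O(\tau^2)$. As $Q=C-\lambda I-H\succ0$, it follows that $\lambda=O(\tau)$ and $Q=C+O(\tau)$. By Lemma 2.1(d) again, the smaller eigenvalue of $P$ is $O(\tau^2)$. Also $\|Qu\|^2\le\|Q\|_2\,u^TQu$, so $Cu=O(\tau)$. Altogether,
$$\begin{aligned}X&=auu^T+O(\tau),& Q&=vv^T+O(\tau),\\ E&=auu^T+vv^T+O(\tau),& uu^T&=e_1e_1^T+O(\tau).\end{aligned} \tag{14}$$
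In particular, $E\succeq I/2$, so $y=E^{-1}Qv$ is bounded. It satisfies $(auu^T+vv^T)y=v+O(\tau)$, whence
$$u^Ty=O(1/a),\qquad v^Ty\ge1/2. \tag{15}$$

*Step 2: the starting point.* Let $u_0=(\cos\theta,\sin\theta)^T$ and $W^0=(au_0u_0^T,0,C)$. Compare $C$ with $I-u_0u_0^T$. Formula (7) and Lipschitz continuity give $\|\phi(X^0,S^0,\tau_0)\|=O(\tau_0^2+\theta)$. We can therefore fix small $\tau_0,\theta>0$ such that $(W^0,\tau_0)\in\mathcal N(\beta)$ and Step 1 applies for all $\tau\le\tau_0$.

We have $\|X^*-X^0\|=\sqrt2\,a\sin\theta$. By (14), there is $\varepsilon_0\in(0,\tau_0)$ such that
$$\|X-X^0\|\ge a\sin\theta\qquad\text{for all }(W,\tau)\in\mathcal N(\beta)\text{ with }\tau\le\varepsilon_0. \tag{16}$$

*Step 3: the length of one move.* A *move* from $w$ to $w'$ is a corrector step, an accepted predictor step, or a final step to $(X^*,S^*,0)$. Primes denote quantities at $w'$, and (14) holds at both ends.

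The matrices $T=E^{-1}M$ and $T'=E'^{-1}M'$ have orthonormal rows. By (6),
$$r:=\operatorname{tr}\big(\nabla\phi(w)w'-\phi(w')\big)=\operatorname{tr}E'-T\bullet M'=\tfrac12\|E'^{1/2}(T'-T)\|^2.$$
Hence $r\ge0$ and $\|M'-E'T\|^2\le2\|E'\|_2\,r=O(ar)$.

The first block of $M$ is $E-\omega Q$. So the first block of $M'-E'T$ is $\omega(E'E^{-1}Q-Q')$. Multiplying it by $v$ shows that $\|E'y\|=O(\sqrt{ar}+1)$. On the other hand, (14) and (15) give
$$E'y=a\,(u'^Tv)(v^Ty)\,u'+O(1).$$
Therefore
$$\|X'-X\|\le\sqrt2\,a\,|u'^Tv|+O(1)=O(\sqrt{ar}+1). \tag{17}$$

*Step 4: summation.* For a corrector move, $\nabla\phi(w)w'=(1-\eta)\phi(w)$ and $\eta\tau=(\tau-\tau')/\sigma$. For the other moves, $\nabla\phi(w)w'=\nabla\phi(w)(0,0,\tau')=O(\tau)$ and $\tau\le(\tau-\tau')/(1-\alpha_1)$. Since $\phi(w)=O(\tau)$, every move satisfies
$$r=\operatorname{tr}\phi(w)-\operatorname{tr}\phi(w')+O(\tau-\tau').$$
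The sum of $r$ over all moves is thus $O(1)$.

Suppose the algorithm stops or reaches $\tau\le\varepsilon_0$ within $N$ iterations. It has then made at most $2N$ moves. By (16), (17) and the Cauchy–Schwarz inequality,
$$a\sin\theta=O(\sqrt{aN}+N).$$
Hence $N\ge c'a$ for a constant $c'>0$.

Finally, take $a=\varepsilon_0/\varepsilon$ and divide $b$, $C$, $W^0$ and $\tau_0$ by $a$. Since $\phi$ is positively homogeneous, all iterates are divided by $a$. The scaled problem has $\|X^*+S^*\|\le\sqrt2$ and $\Gamma\le\max\{2\tau_0,\ \sin^2\theta/\tau_0\}$. Stopping or reaching $\tau_k\le\varepsilon$ takes at least $c'\varepsilon_0/\varepsilon$ iterations. □

## 7 Final Remarks

On solvable semidefinite programs, the unchanged method of Kanzow and Nagel has worst-case complexity of exact order $1/\varepsilon$. Under the two strict Robinson conditions and with $\beta>\kappa\sqrt{n_0}$, it converges globally and quadratically.

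These results have some limits. The lower bound uses problems and starting points that depend on $\varepsilon$, so it does not determine the slowest asymptotic rate on a fixed problem. Theorem 5.8 characterizes the uniform predictor bound, and an individual run may converge quickly without it. We have not treated the borderline case $\beta=\kappa\sqrt{n_0}$, or the variant with predictor right-hand side $-\Theta(W^k,0)$ used in the experiments of [14].
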